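# Averaged Second Order Conditions for Minimizing Sequences and Banach Spaces of Type 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Polak and Wardi derived a second order necessary condition for bounded minimizing sequences when the Hessian of the cost is uniformly continuous on bounded sets. We study C² costs whose Hessian is only bounded above near the sequence. In a Banach space of Rademacher type 2, a convex combination of Hessians, taken at nearly stationary points close to the sequence, is asymptotically positive semidefinite. In every other Banach space this fails for a bounded C^∞ cost with bounded first and second derivatives. The proof rests on a variational principle for averages of lower semicontinuous functions, which characterizes type p for 1 < p ≤ 2. The results cover nonreflexive spaces of type 2, where no bounded number of points suffices.

## 1. Introduction

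Problems of optimal control and of structural design are posed in function spaces, where an infimum need not be attained and the iterates of a successful algorithm need not accumulate. For a problem

$$P:\ \inf\{f(x)\mid x\in C\},\qquad C\subset X, \tag{1.1}$$

it is therefore useful to have optimality conditions that concern a minimizing sequence $\{x_i\}$ itself.

Polak and Wardi [1] gave such conditions for bounded sequences in a normed space. For $C=X$, they showed that $f'(x_i)\to0$ and that $f''(x_i)$ is asymptotically positive semidefinite, provided these derivatives are uniformly continuous on bounded sets [1, Propositions 3.1, 3.2]. At first order they also treated costs that are merely Lipschitz on bounded sets. To do so they collected the generalized gradients over a small ball around $x_i$ [1, Propositions 3.7, 3.8], a device which goes back to Goldstein [2]. They gave no second order counterpart of this result.

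The first order theory has been carried much further by means of Ekeland's principle [3]; see [4] and the recent papers [5, 6]. At second order the main tool is the principle of Borwein and Preiss [7]. It yields both conditions, for any C² cost, along a sequence $\{y_i\}$ with $\|y_i-x_i\|\to0$. It requires an equivalent norm with modulus of smoothness of power type 2. This amounts to martingale type 2 [8], and forces reflexivity. Wang [9, Theorem 1.6] recently showed that the requirement is necessary for nonsmooth costs: outside martingale type 2, some Lipschitz concave function has no proximal subgradient at any point.

We show that averaging over nearby points overcomes this obstruction, and we determine exactly when it does. Let $X$ have Rademacher type 2, with constant $T$. Let $f$ be C², let $f''$ be bounded above on $B(x,r)$, and let $x$ minimize $f$ on that ball to within $\varepsilon$. Then there are finitely many points $y_j\in B(x,r/2)$ and convex weights $\lambda_j$ such that

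$$\|f'(y_j)\|\le\frac{8\varepsilon}{r},\qquad \sum_j\lambda_jf''(y_j)(h,h)\ge-\frac{129\,T^2\varepsilon}{r^2}\|h\|^2\quad\forall h\in X. \tag{1.2}$$

One combination serves for all directions, and the constants do not depend on any bound or modulus of continuity for $f''$. Our main result, Proposition 3.5, says that the resulting condition on minimizing sequences holds if and only if $X$ has type 2.

In spaces of martingale type 2, the single point given by [7] is a stronger conclusion than (1.2). However, there are nonreflexive spaces of type 2 [10, 11]. We prove that in these spaces the number of points in (1.2) cannot be bounded, so no principle that produces a single point can yield the result.

Convex hulls of Hessians appear in finite dimensions in [12], with a necessary condition in which the matrix depends on the direction. Our successive near-minimizations follow [3, 13], and our counterexamples use the smoothing devices of [14]. The step that brings in Rademacher type is to move all points of a probability distribution by a common random increment, so that successive increments are independent.

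## 2. Minimizing Sequences and Their Averages

Throughout, $X$ is a real Banach space and $B(x,r)$ is a closed ball. Derivatives are Fréchet derivatives, and

$$\Delta_hf(y)\triangleq f(y+h)+f(y-h)-2f(y).$$

We say that $f''$ is *bounded above* on a set if $f''(y)(h,h)\le L\|h\|^2$ for some $L\ge0$, all $y$ in the set and all $h$.

**Definition 2.1:** A sequence $\{x_i\}$ is *locally minimizing* for $f$, with radius $\rho>0$, if the *gaps*

$$\varepsilon_i\triangleq f(x_i)-\inf_{B(x_i,\rho)}f \tag{2.1}$$

tend to zero. □

For bounded sequences and costs that are bounded on bounded sets, this agrees with [1, Definition 2.3] for $C=X$, up to the choice of $\rho$. We do not require the sequence to be bounded.

**Definition 2.2:** Let $1<p\le2$ and let $E$ be a Banach space. We denote by $T_p(E)$ the least $T\in[1,\infty]$ such that

$$\mathbb E\Big\|\sum_kZ_k\Big\|^p\le T^p\sum_k\mathbb E\|Z_k\|^p \tag{2.2}$$

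for all finite families of independent, mean zero, finitely valued random vectors in $E$. The space has *type p* if $T_p(E)<\infty$. □

By symmetrization, this is the usual Rademacher type, for which only $Z_k=\sigma_kh_k$ with independent random signs $\sigma_k$ are used [15, Chapter 9].

We now state the variational principle. The subspace $E$ is included so that it applies in every Banach space.

**Proposition 2.1:** Let $1<p\le 2$, and let $E$ be a closed subspace of $X$ with $T\triangleq T_p(E)<\infty$. Let $r,\varepsilon>0$, and let $f:B(x,r)\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, with $f(x)$ finite and $f(x)\le\inf f+\varepsilon$. Put

$$a=8\varepsilon/r,\qquad b=4(4T/r)^p\varepsilon.$$

Then there are a Radon probability measure $\mu$ supported in $B(x,r/2)$, and $\xi\in X^*$ with $\|\xi\|\le a$, such that

$$f(y)\le f(z)+a\|z-y\|\qquad\forall y\in\operatorname{supp}\mu,\ z\in B(x,r), \tag{2.3}$$

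$$\int f(y+h)\,d\mu(y)\ge\int f\,d\mu+\xi(h)-b\|h\|^p\qquad\forall h\in E,\ \|h\|\le r/2. \tag{2.4}$$

**Proof:** Extend $f$ by $+\infty$ outside $B(x,r)$, and put $c=b/2$. We work on $\Omega=[0,1]^I$ with product measure, where $I$ is uncountable. A countable family of strongly measurable random vectors depends on only countably many coordinates. Hence a new vector, independent of the family, is always available.

*Step 1: histories.* A *history* is a finite sequence $H=(Z_k,V_k)_{k=1}^n$, in which the $Z_k$ are independent, mean zero, finitely valued random vectors in $E$, and the $V_k\in L^1(\Omega;X)$ are arbitrary. Put $Y_0=x$, $A_0=\Omega$, and

$$Y_k=Y_{k-1}+1_{A_{k-1}}Z_k+V_k,\qquad A_k=A_{k-1}\cap\{\|Y_k-x\|\le r/2\}.$$

The cost of the history is

$$J(H)=\mathbb Ef(Y_n)+a\sum_{k\le n}\mathbb E\|V_k\|+c\sum_{k\le n}\mathbb E\|Z_k\|^p.$$

It is at least $f(x)-\varepsilon$, and it is unchanged if the pair $(0,0)$ is appended.

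Let $H_0$ be the empty history, whose cost is $f(x)$. Choose successively proper extensions $H_{m+1}$ of $H_m$ with $J(H_{m+1})\le J(H_m)$ and

$$J(H_{m+1})\le\inf\{J(H)\mid H\text{ extends }H_m\}+2^{-m}. \tag{2.5}$$

Let $n_m$ be the length of $H_m$, and let $J_\infty=\lim J(H_m)$. We obtain an infinite sequence $(Z_k,V_k)$. The sums $\alpha=\sum_k\mathbb E\|V_k\|$ and $\beta=\sum_k\mathbb E\|Z_k\|^p$ satisfy

$$a\alpha+c\beta\le\varepsilon. \tag{2.6}$$

*Step 2: the limit.* Put $S_k=Z_1+\dots+Z_k$ and $S_0=0$. By Doob's maximal inequality and (2.2),

$$\mathbb P\Big(\sup_{k\ge n}\|S_k-S_n\|>\lambda\Big)\le\lambda^{-p}T^p\sum_{k>n}\mathbb E\|Z_k\|^p. \tag{2.7}$$

Hence $S_k$ converges almost surely. So does $\sum V_k$, absolutely. Since the events $A_k$ decrease, $Y_k$ converges almost surely to some $Y$.

The vectors $Y_{n_m}$ lie in $B(x,r)$ almost surely, because $J(H_m)<\infty$. Thus they also converge in $L^1$. Lower semicontinuity and Fatou's lemma give

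$$\mathbb Ef(Y)+a\alpha+c\beta\le J_\infty. \tag{2.8}$$

Let $A=\bigcap_kA_k$. On $A_{k-1}$ we have $Y_k-x=S_k+\sum_{j\le k}V_j$. Outside $A$, therefore, either $\sup_k\|S_k\|>r/4$ or $\sum_k\|V_k\|>r/4$. By (2.7), Markov's inequality and (2.6),

$$\mathbb P(\Omega\setminus A)\le(4T/r)^p\beta+4\alpha/r=\frac{c\beta+a\alpha}{2\varepsilon}\le\frac12.$$

Let $\mu$ be the law of $Y$ conditioned on $A$. It is a Radon measure supported in $B(x,r/2)$.

*Step 3: optimality of the limit.* Let $V\in L^1(\Omega;X)$. Let $Z$ be a mean zero, finitely valued vector in $E$, independent of the whole sequence $(Z_k,V_k)$. With $n=n_m$, append to $H_m$ the pair

$$Z,\qquad V+(Y-Y_n)+(1_A-1_{A_n})Z.$$

The new final position is exactly $Y+1_AZ+V$. The second member of the pair tends to $V$ in $L^1$ as $m\to\infty$. Apply (2.5) to this extension, let $m\to\infty$, and use (2.8). We obtain

$$\mathbb Ef(Y+1_AZ+V)+a\mathbb E\|V\|+c\,\mathbb E\|Z\|^p\ge\mathbb Ef(Y). \tag{2.9}$$

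*Step 4: the two inequalities.* Fix $z$ with $f(z)<\infty$. The set

$$U=\{y\mid f(y)>f(z)+a\|z-y\|\}$$

is open. Taking $Z=0$ and $V=1_{\{Y\in U\}}(z-Y)$ in (2.9) shows that $\mathbb P(Y\in U)=0$. Hence $U$ misses $\operatorname{supp}\mu$, which proves (2.3). In particular, $f$ is bounded on $\operatorname{supp}\mu$.

For $h\in E$ put

$$\Psi(h)=\int\big(f(y+h)-f(y)\big)\,d\mu(y)+b\|h\|^p.$$

By (2.3), $\Psi(h)\ge-a\|h\|$. Take $V=0$ in (2.9), and use independence and $\mathbb P(A)\ge1/2$. This gives $\mathbb E\Psi(Z)\ge0$ for every finitely valued $Z$ in $E$ of mean zero.

Consequently the convex hull of $\Psi$ vanishes at $0$ and dominates the continuous concave function $-a\|\cdot\|$. By the sandwich theorem, there is a linear functional $\xi$ on $E$ with $-a\|h\|\le\xi(h)\le\Psi(h)$. A norm preserving extension of $\xi$ to $X$ gives (2.4). □

The hypothesis of type cannot be weakened, even if the values of the constants are disregarded.

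**Proposition 2.2:** Suppose that $X$ does not have type $p$, where $1<p\le2$. Then there is a concave 1-Lipschitz function $f$ on $X$ with the following property. There are no Radon probability measure $\mu$ of bounded support, $\xi\in X^*$ and $b\ge0$ for which the inequality in (2.4) holds for all sufficiently small $h\in X$.

**Proof:** Fix $n\ge1$. By Kahane's inequality [15, Chapter 4], there are finitely many vectors $h_k$ with

$$\sum_k\|h_k\|^p\le4^{-n},\qquad\mathbb E\Big\|\sum_k\sigma_kh_k\Big\|\ge3n.$$

Let $P_t=\sum_k(N_k(t)-N_k'(t))h_k$, where the $N_k,N_k'$ are independent Poisson processes of rate $1/2$. The coefficients of $P_1$ are independent and symmetric, and their moduli have mean at least $e^{-1}$. Jensen's inequality, conditional on their signs, gives $\mathbb E\|P_1\|\ge n$.

Put

$$u_n(y)=\int_0^1\big(\mathbb E\|y+P_t\|-\mathbb E\|P_t\|\big)\,dt.$$

This function is convex and 1-Lipschitz, and it vanishes at $0$. The process $P_t$ has generator $\frac12\sum_k\Delta_{h_k}$. Using also the symmetry of $P_1$, we get

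$$\tfrac12\sum_k\Delta_{h_k}u_n(y)=\mathbb E\|y+P_1\|-\|y\|\ge n-\|y\|.$$

Let $f=-\sum_{n\ge1}2^{-n}u_n$. Suppose that the inequality in (2.4) holds for small $h$, with $\mu$ supported in $B(0,R)$. For large $n$ we may apply it to all the vectors $\pm h_k$ of the $n$th family. Since every $u_m$ is convex,

$$-b\,4^{-n}\le\tfrac12\sum_k\int\Delta_{h_k}f\,d\mu\le-2^{-n}(n-R).$$

This is false for large $n$. □

## 3. Unconstrained Minimization

In this section $C=X$. We first define an optimality function that takes the Hessians at nearby points into account.

**Definition 3.1:** For $f$ of class C² and $\delta>0$, let

$$\mathcal H_\delta(x)\triangleq\operatorname{co}\{f''(y)\mid\|y-x\|\le\delta,\ \|f'(y)\|\le\delta\},$$

where co denotes the set of finite convex combinations. For a closed subspace $E$, let

$$\Theta(x;E)\triangleq\inf\{\delta>0\mid\exists A\in\mathcal H_\delta(x):\ A(h,h)\ge-\delta\|h\|^2\ \ \forall h\in E\}, \tag{3.1}$$

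with $\inf\emptyset=\infty$. We write $\Theta(x)$ for $\Theta(x;X)$. □

By continuity, $\Theta(x)=0$ if and only if $f'(x)=0$ and $f''(x)$ is positive semidefinite.

**Proposition 3.1:** Let $E$ be a closed subspace with $T\triangleq T_2(E)<\infty$, and let $r,\varepsilon>0$. Suppose that $f$ is C² on a neighbourhood of $B(x,r)$, that $f''$ is bounded above on $B(x,r)$, and that $f(x)\le\inf_{B(x,r)}f+\varepsilon$. Then there are finitely many $y_j\in B(x,r/2)$ and convex weights $\lambda_j$ for which (1.2) holds for all $h\in E$. Moreover, $f(y_j)\le f(x)+4\varepsilon$.

**Proof:** Take $\mu$ from Proposition 2.1 with $p=2$, so that $b=64T^2\varepsilon/r^2$. By (2.3), every $y\in\operatorname{supp}\mu$ satisfies $\|f'(y)\|\le8\varepsilon/r$ and $f(y)\le f(x)+4\varepsilon$.

Let $L$ be an upper bound for $f''$, and let $0<\gamma<1$. Choose a compact set $K\subset\operatorname{supp}\mu$ with $\mu(K)\ge1-\gamma$. Fix $h\in E$. For small $t>0$, (2.4) gives

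$$\int t^{-2}\Delta_{th}f\,d\mu\ge-2b\|h\|^2.$$

The integrand is at most $L\|h\|^2$ on $\operatorname{supp}\mu$. On $K$ it converges uniformly to $f''(y)(h,h)$ as $t\to0$. Hence

$$\int_Kf''(y)(h,h)\,d\mu(y)\ge-(2b+L\gamma)\|h\|^2\qquad\forall h\in E.$$

Partition $K$ into finitely many nonempty Borel sets $K_j$, on each of which $f''$ varies by at most $\gamma$ in norm. Choose $y_j\in K_j$ and put $\lambda_j=\mu(K_j)/\mu(K)$. Then

$$\sum_j\lambda_jf''(y_j)(h,h)\ge-\Big(\frac{2b+L\gamma}{1-\gamma}+\gamma\Big)\|h\|^2\qquad\forall h\in E.$$

For small $\gamma$ the coefficient in parentheses is less than $129T^2\varepsilon/r^2$. □

**Proposition 3.2:** Let $f$ be C² on $X$, and let $\{x_i\}$ be locally minimizing with radius $\rho$ and gaps $\varepsilon_i$. Suppose that $f''$ is bounded above on each $B(x_i,\rho)$, with a bound that may depend on $i$. Let $E_i$ be closed subspaces with $T_i\triangleq T_2(E_i)<\infty$ and $T_i^2\varepsilon_i\to0$. Then, for all large $i$,

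$$\Theta(x_i;E_i)\le4(T_i^2\varepsilon_i)^{1/3}. \tag{3.2}$$

**Proof:** If $\varepsilon_i=0$, then $x_i$ is a local minimizer and $\Theta(x_i;E_i)=0$. Otherwise, let $\delta$ be the right side of (3.2). For large $i$ we have $\delta\le\min\{1,\rho/2\}$. Apply Proposition 3.1 with $r=2\delta$. The two bounds in (1.2) become

$$4\varepsilon_i/\delta\le\delta^2/16\le\delta,\qquad 129T_i^2\varepsilon_i/(4\delta^2)=129\delta/256\le\delta.\qquad\square$$

**Remark 3.1:** In every Banach space, Proposition 3.2 contains [1, Proposition 3.2]. Indeed, let $\{x_i\}$ be bounded and let $f''$ be uniformly continuous on bounded sets. Then $f''$ is bounded on bounded sets. Take for $E_i$ a line along which $f''(x_i)$ nearly attains its infimum over the unit sphere. Then $T_i=1$, and uniform continuity transfers the conclusion from the $y_j$ to $x_i$. □

**Remark 3.2:** The exponent $1/3$ is optimal already on $\mathbb R$. Let $\phi\ge0$ be smooth and supported in $[-2,2]$, with $\phi''\le-1$ on $[-1,1]$. Put $x_n=2^{-n}$, $\delta_n=2^{-n-3}$, and

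$$f(x)=\sum_{n\ge1}\delta_n^3\,\phi\big((x-x_n)/\delta_n\big).$$

The terms have disjoint supports, $f$ is C², and $\inf f=0$. We have $f(x_n)=\phi(0)\delta_n^3$, while $\Theta(x_n)\ge\delta_n$. □

We turn to the converse. The counterexamples are assembled from convex functions with small slope and bounded curvature.

**Definition 3.2:** Let $0<\eta\le1/20$. A convex C^∞ function $u$ on $X$ is *$\eta$-flat* if $u(0)=0$, and if $\|u'(x)\|\le\eta$ and $u''(x)(h,h)\le\|h\|^2$ for all $x,h$. □

For example, let $\xi_1,\dots,\xi_N$ lie in the unit ball of $X^*$, with $N\ge3e^{2/\eta}$, and put

$$u(x)=\eta^2\log\Big(\frac1N\sum_je^{\xi_j(x)/\eta}\Big),\qquad w_j(x)=\frac{e^{\xi_j(x)/\eta}}{\sum_le^{\xi_l(x)/\eta}}. \tag{3.3}$$

Then $u'=\eta\sum_jw_j\xi_j$, and

$$u''(x)(h,h)=\sum_jw_j(x)\xi_j(h)^2-\Big(\sum_jw_j(x)\xi_j(h)\Big)^2. \tag{3.4}$$

Thus $u$ is $\eta$-flat. Also, $w_j(x)\le1/3$ whenever $\|x\|\le1$.

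**Proposition 3.3:** Let $X$ be infinite dimensional, and let an $\eta$-flat function $u_\eta$ be given for each $\eta\in(0,1/20]$. Then there are numbers $\eta_n\to0$, a bounded sequence $\{z_n\}$, and a C^∞ function $f\ge0$ with $f,f',f''$ bounded on $X$, such that

$$f(x)=2\eta_n-u_{\eta_n}(x-z_n)\qquad\forall x\in B(z_n,1/3). \tag{3.5}$$

In particular, $f(z_n)\to0=\inf f$.

**Proof:** By the Josefson–Nissenzweig theorem [16, 17], there are unit vectors $\ell_n\in X^*$ that tend to zero in the weak* topology.

For a finite dimensional subspace $\Gamma\subset X^*$, we have $\operatorname{dist}(\ell_n,\Gamma)>2/5$ for all large $n$. Otherwise some $\gamma\in\Gamma$ would satisfy $\limsup\|\ell_n-\gamma\|\le2/5$ along a subsequence. Weak* lower semicontinuity would give $\|\gamma\|\le2/5$, contradicting $\|\ell_n\|=1$.

This distance is the norm of $\ell_n$ on the common kernel of $\Gamma$. After passing to a subsequence, we can therefore choose $z_n$ with

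$$\|z_n\|\le3,\qquad\ell_n(z_n)=1,\qquad\ell_k(z_n)=0\quad(k<n).$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,\infty)$. Put

$$\theta_n(x)=\chi(\ell_n(x))\prod_{k<n}\big(1-\chi(\ell_k(x))\big).$$

Each $\theta_n$ has bounded derivatives, $\sum_n\theta_n\le1$, and $\theta_n=1$ on $B(z_n,1/3)$. The family is locally finite: if $\ell_n(x)<1/6$, then $\theta_n$ vanishes on $B(x,1/6)$.

Let $\psi:\mathbb R\to[-2,2]$ be smooth with bounded derivatives, and let $\psi(t)=t$ on $[-1,1]$. Put $v_\eta=\eta\,(2-\psi(u_\eta/\eta))$. Then $v_\eta=2\eta-u_\eta$ on $B(0,1)$. For a constant $c$ depending only on $\psi$,

$$0\le v_\eta\le4\eta,\qquad\|v_\eta'\|\le c\eta,\qquad\|v_\eta''\|\le c.$$

Let $q_n(x)=\theta_n(x)v_{\eta_n}(x-z_n)$. By the product rule, we can choose $\eta_n\le2^{-n}$ so small that

$$0\le q_n\le2^{-n},\qquad\|q_n'\|\le2^{-n},\qquad\|q_n''\|\le c\,\theta_n+2^{-n}.$$

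The function $f=\sum_nq_n$ has the stated properties. □

For the next step we need a deep fact about type. The space $X$ has type 2 unless one of the following holds.

(A) For every $N$ there are $\xi_1,\dots,\xi_N$ in the unit ball of $X^*$ such that $\|\sum s_j\xi_j\|\ge\frac12\sum|s_j|$ for all scalars $s_j$.

(B) For every $\tau>0$ there are $\xi_1,\dots,\xi_n\in X^*$ with $\mathbb E\|\sum g_j\xi_j\|^2<\tau\sum\|\xi_j\|^2$, where the $g_j$ are independent standard Gaussian variables.

Indeed, if (A) fails, then $X^*$, and hence $X$, is K-convex by Pisier's theorem [18]. If (B) fails, then $X^*$ has cotype 2. A K-convex space whose dual has cotype 2 has type 2. For these statements see [19] and [20, Chapters 12, 13].

**Proposition 3.4:** Suppose that $X$ does not have type 2, and let $0<\eta\le1/20$. Then there are an $\eta$-flat function $u$ and finitely many vectors $h_k$ such that

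$$\sum_k\|h_k\|^2\le1,\qquad\sum_ku''(x)(h_k,h_k)\ge\frac1{18}\quad\forall x\in B(0,1). \tag{3.6}$$

**Proof:** *Case (A).* Take $N\ge3e^{2/\eta}$, and define $u$ by (3.3). The image of $B(0,1)$ under $x\mapsto(\xi_j(x))_j$ is convex. By separation, its closure contains $[-\frac12,\frac12]^N$. Hence for every $\sigma\in\{-1,1\}^N$ there is $h_\sigma\in B(0,1)$ with $\xi_j(h_\sigma)=\sigma_j/3$ for all $j$. By (3.4), for $\|x\|\le1$,

$$2^{-N}\sum_\sigma u''(x)(h_\sigma,h_\sigma)=\frac19\Big(1-\sum_jw_j(x)^2\Big)\ge\frac2{27}.$$

The vectors $2^{-N/2}h_\sigma$ satisfy (3.6).

*Case (B).* Take $\tau=\eta^2/300$, and define $W:\mathbb R^n\to X^*$ by $Ws=\sum s_j\xi_j$. The square of the 2-summing norm of $W$ is

$$\sup\Big\{\sum_k\|Ws^k\|^2\ \Big|\ \sum_ks^k\otimes s^k\le I\Big\},$$

where the supremum is over finite families. It is finite, and it is at least $\sum\|\xi_j\|^2$. Rescale $W$ so that it equals $1$. Then $\mathbb E\|Wg\|^2<\tau$ for a standard Gaussian vector $g$ in $\mathbb R^n$.

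By Pietsch's domination theorem [20, Chapter 2], there is a positive semidefinite matrix $Q$ with

$$\operatorname{tr}Q\le1,\qquad\|Ws\|^2\le\langle Qs,s\rangle\quad\forall s\in\mathbb R^n. \tag{3.7}$$

Choose a family $s^k$ that nearly attains the supremum. Then choose $h_k\in X$, with $\|h_k\|\le\|Ws^k\|$, at which $Ws^k$ is nearly maximal. We can arrange that

$$\sum_k\|h_k\|^2\le\sum_k\|Ws^k\|^2\le1,\qquad\sum_k(Ws^k)(h_k)\ge0.9. \tag{3.8}$$

Define

$$\phi(x)=\sup\{(Ws)(x)-\tfrac12\langle Qs,s\rangle\mid\|Ws\|\le\eta\}.$$

This function is convex, nonnegative and $\eta$-Lipschitz, and $\phi(0)=0$. Write two admissible vectors as $s+d$ and $s-d$. Then $s$ is admissible, and (3.7) gives

$$\Delta_h\phi(x)\le\sup_d\{2(Wd)(h)-\langle Qd,d\rangle\}\le\|h\|^2. \tag{3.9}$$

Next we bound a Gaussian mean of $\phi$ from below. With independent standard Gaussian variables $\gamma_k$, put

$$G=\sum_k\gamma_kh_k,\qquad D=\sum_k\gamma_ks^k,\qquad R=(WD)(G).$$

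The covariance of $D$ is at most $I$. Hence $\mathbb E\langle QD,D\rangle\le1$ and $\mathbb E\|WD\|^2\le\mathbb E\|Wg\|^2<\tau$. The event $\mathcal B=\{\|WD\|>\eta\}$ therefore has probability at most $1/300$.

The variable $R$ is a Gaussian quadratic form with matrix $M_{kl}=(Ws^k)(h_l)$. By (3.8), its trace lies in $[0.9,1]$ and its Hilbert–Schmidt norm is at most $1$. Thus

$$\mathbb ER\ge0.9,\qquad\mathbb ER^2\le(\operatorname{tr}M)^2+2\|M\|_{HS}^2\le3.$$

Outside $\mathcal B$, the vector $D$ is admissible in the definition of $\phi(G)$. Since $\phi\ge0$, the Cauchy–Schwarz inequality yields

$$\mathbb E\phi(G)\ge\mathbb ER-\mathbb E(1_{\mathcal B}|R|)-\tfrac12\ge0.9-0.1-0.5=0.3. \tag{3.10}$$

The function $\phi$ is invariant under translations by $\bigcap_j\ker\xi_j$. Convolve it, along a finite dimensional complement of this subspace, with a smooth probability density supported in $B(0,1)$. The result $\tilde\phi$ is convex, $\eta$-Lipschitz and C^∞, and its derivatives of positive order are bounded. It satisfies $|\tilde\phi-\phi|\le\eta$ and, by (3.9), $\tilde\phi''(x)(h,h)\le\|h\|^2$. Hence

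$$u(x)=\int_0^1\mathbb E\big[\tilde\phi(x+\sqrt t\,G)-\tilde\phi(\sqrt t\,G)\big]\,dt$$

is $\eta$-flat. Gaussian integration by parts gives

$$\frac d{dt}\mathbb E\tilde\phi(x+\sqrt t\,G)=\frac12\sum_k\mathbb E\,\tilde\phi''(x+\sqrt t\,G)(h_k,h_k).$$

Integrating in $t$ and using (3.10), we find for $\|x\|\le1$ that

$$\sum_ku''(x)(h_k,h_k)=2\big(\mathbb E\tilde\phi(x+G)-\tilde\phi(x)\big)\ge2(0.3-4\eta)\ge0.2.\qquad\square$$

**Proposition 3.5 (main result):** For a real Banach space $X$, the following are equivalent.

(a) $X$ has type 2.

(b) $\Theta(x_i)\to0$ whenever $f$ is C², $\{x_i\}$ is locally minimizing with radius $\rho$, and $f''$ is bounded above on each $B(x_i,\rho)$.

(c) Whenever $f$ is C^∞ with $f,f',f''$ bounded on $X$, and $\{x_i\}$ is bounded with $f(x_i)\to\inf f$, there are $\delta_i\to0$ and, for large $i$, forms
$$A_i\in\operatorname{co}\{f''(y)\mid y\in B(x_i,\delta_i)\}$$
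such that $A_i(h,h)\ge-\delta_i\|h\|^2$ for all $h\in X$.

**Proof:** Proposition 3.2 with $E_i=X$ shows that (a) implies (b). Clearly (b) implies (c).

Suppose that (a) fails. Then $X$ is infinite dimensional. Apply Proposition 3.3 to the functions given by Proposition 3.4, and let $h_k$ be the vectors attached to $u_{\eta_n}$. By (3.5) and (3.6), every convex combination $A$ of Hessians at points of $B(z_n,1/3)$ satisfies

$$\sum_kA(h_k,h_k)\le-\frac1{18},\qquad\sum_k\|h_k\|^2\le1.$$

Hence the inequality $A(h,h)\ge-\delta\|h\|^2$ cannot hold for all $h$ if $\delta<1/18$. So (c) fails for $\{z_n\}$. □

In particular, uniform continuity cannot be replaced by boundedness in [1, Proposition 3.2] when $X$ is $L^\infty[0,1]$, $C[0,1]$, or $L^p[0,1]$ with $1\le p<2$. This remains so even if nearby Hessians may be averaged.

The next result applies in particular to the nonreflexive spaces of type 2 constructed in [10, 11]. In them, (b) holds, but only with an unbounded number of points.

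**Proposition 3.6:** Let $X$ be nonreflexive. There are a C^∞ function $f$ with $f,f',f''$ bounded, and a bounded sequence with $f(z_n)\to\inf f$, with the following property. For all $m$ and $n$, every convex combination $A$ of at most $m$ Hessians at points of $B(z_n,1/3)$ satisfies

$$\inf_{\|h\|\le1}A(h,h)\le-\frac1{18m}.$$

**Proof:** By a theorem of James [21], there are sequences $\{h_k\}$ and $\{\xi_j\}$ in the unit balls of $X$ and $X^*$ such that $\xi_j(h_k)=1/2$ for $j\le k$, and $\xi_j(h_k)=0$ for $j>k$. Define $u_\eta$ by (3.3).

Let $\|x\|\le1$. Since all $w_j(x)\le1/3$, some partial sum $w=\sum_{j\le k}w_j(x)$ lies in $[1/3,2/3]$. By (3.4),

$$u_\eta''(x)(h_k,h_k)=\tfrac14w(1-w)\ge\tfrac1{18}.$$

Take $f$ from Proposition 3.3. Its Hessians on $B(z_n,1/3)$ are negative semidefinite. One of the points in $A$ has weight at least $1/m$. Testing $A$ in the direction $h_k$ belonging to that point gives the result. □

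## 4. Constrained Minimization

Let $C=\{x\mid g(x)=0\}$, where $g$ maps $X$ into a Banach space $Y$, and let $f$ and $g$ be C². We give a counterpart of [1, Proposition 4.2]. Second derivatives need only be bounded, and $Y$ may be infinite dimensional. On the other hand, we require the constraint qualification to hold uniformly along the sequence.

**Assumption 4.1:** There are $\rho,M,\kappa>0$ and positive numbers $e_i\to0$ such that, for all $i$:

(i) $\|f'\|$, $\|f''\|$ and $\|g''\|$ are at most $M$ on $B(x_i,\rho)$;

(ii) $g'(x_i)B(0,1)$ contains the ball of radius $\kappa$ about $0$ in $Y$;

(iii) $\|g(x_i)\|\le e_i$, and $f(x_i)\le f(y)+e_i$ for all $y\in C\cap B(x_i,\rho)$. □

**Proposition 4.1:** Let Assumption 4.1 hold, and suppose that $N_i\triangleq\ker g'(x_i)$ has type 2 for each $i$. There is a constant $K$, depending only on $\rho,M,\kappa$, with the following property. For all large $i$ there are $\psi_i\in Y^*$ with $\|\psi_i\|\le K$, finitely many points $y_{ij}\in B(x_i,e_i^{1/3})$, and convex weights $\lambda_{ij}$, such that the Lagrangian $L_i=f+\psi_i\circ g$ satisfies

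$$\|L_i'(x_i)\|\le Ke_i^{1/3}, \tag{4.1}$$

$$\sum_j\lambda_{ij}L_i''(y_{ij})(v,v)\ge-K\,T_2(N_i)^2e_i^{1/3}\|v\|^2\qquad\forall v\in N_i. \tag{4.2}$$

If $X$ has type 2, the coefficient in (4.2) tends to zero.

**Proof:** Drop the index $i$, and put $r=e^{1/3}$, which we may assume small. The value of $K$ may change from line to line. Let $v\in N$ with $\|v\|\le r$, and put $z=x+v$. Taylor's formula gives $\|g(z)\|\le Kr^2$.

We restore feasibility by the Lyusternik–Graves iteration. Starting from $z_0=z$, put $z_{k+1}=z_k+d_k$, where

$$g'(x)d_k=-g(z_k),\qquad\|d_k\|\le\|g(z_k)\|/\kappa.$$

As long as the iterates stay within $\min\{\rho,\kappa/(2M)\}$ of $x$, the residual $\|g(z_k)\|$ is at least halved at each step. For small $r$ they therefore remain in that ball, and they converge to some $y\in C$ with $\|y-z\|\le Kr^2$.

By (i) and (iii), $f(z)\ge f(x)-Kr^2$. Taylor's formula then gives $f'(x)v\ge-Kr^2$ for all such $v$. Hence the restriction of $f'(x)$ to $N$ has norm at most $Kr$. Let $\zeta\in X^*$ be a norm preserving extension of this restriction.

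The functional $\zeta-f'(x)$ vanishes on $N$. By (ii), it equals $\psi\circ g'(x)$ for some $\psi\in Y^*$ with $\|\psi\|\le K$. Thus $L'(x)=\zeta$, which proves (4.1).

Since $\|L''\|\le K$, we have $\|L'\|\le Kr$ on $B(x,2r)$. This ball contains $y$ and $z$, so

$$L(z)\ge L(y)-Kr^3=f(y)-Kr^3\ge L(x)-Kr^3,$$

where the last step uses (iii). Proposition 3.1, applied on the Banach space $N$ to $v\mapsto L(x+v)$ with $\varepsilon=Kr^3$, gives (4.2). Finally, $T_2(N)\le T_2(X)$. □

## 5. Conclusions

Collecting derivatives over a small ball gives a second order necessary condition along minimizing sequences, with no uniform continuity of the Hessian. For C² costs whose Hessian is bounded above near the sequence, this condition is valid precisely in Banach spaces of type 2. The underlying principle applies to lower semicontinuous costs and characterizes type p for each $1<p\le2$.

The upper bound on $f''$ was used only to pass from the measure in Proposition 2.1 to a finite combination of Hessians. We do not know whether it can be omitted in every space of type 2.
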